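# A Short Correctness Proof for the Recharging Dynamic Program of Delivery Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**

A delivery robot that carries one parcel at a time must return to a depot after every customer, and it may recharge there. Schaudt, Clausen, and Klein gave a dynamic program that decides whether such a robot can serve a fixed customer sequence within given time windows. In their model, energy consumption equals travel time and all depots recharge at the same constant rate. We give a short, self-contained proof of their theorem that this program, read with one misprint corrected, is exact and takes $O(Sd^2)$ operations for $S$ customers and $d$ depots. The proof shows that all depot labels created between two customers lie on one non-increasing curve in the time-battery plane. The search over two resources is therefore Dijkstra's algorithm for a single potential.

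**Keywords:** Delivery Robots, Dynamic Program, Partial Recharging, Time Windows, Multiple Depots, Shortest Paths

## 1 Introduction

Small electric robots can take over the last leg of a parcel delivery, but their range is short and charging takes time. Even when the order of the customers is fixed, a planner must decide which depots to visit and how long to stay at each. Leaving early protects the next time window, while staying longer extends the range.

Schaudt et al. [7] solve this problem with a dynamic program, on which they build a branch-and-price algorithm. Their Theorem 1 states that the program decides the feasibility of a customer sequence in polynomial time. Its proof passes through thirteen claims, six lemmas, and a proposition. It compares the algorithm with an arbitrary solution by nested inductions over customers and depots, treating time and charge separately.

We prove the same theorem, for the same model and algorithm, from one lemma with four short claims. At time $t$ with charge $b$ and charging rate $\alpha$, neither $t+b$ nor $\alpha t-b$ can ever decrease. The first quantity shows that the charge of a depot label is a function of its time. The second turns the depot search into an ordinary shortest path computation. This removes the inner induction and its case distinctions. The only outside result we use is the correctness of Dijkstra's algorithm.

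Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the algorithm and the results, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Literature Review

Two lines of work are relevant: paths with recharging stops, and recharging along a fixed customer sequence.

In the first, the rule of taking just enough fuel to reach the next stop appears in the gas station problem of Khuller et al. [3]. Pulyassary et al. [5] extend that approach to charging speeds that depend on the battery level. Pourazarm et al. [4] and Tseng et al. [8, Lemma 4.1] use the proportionality of charging time and distance to replace a time objective by a distance objective. Our potential $\alpha t-b$ expresses the same idea. These problems have no customer time windows, which Schaudt et al. [7] identify as the obstacle to such a reduction. We show that the reduction still applies between two consecutive customers, although the vehicle then has a continuum of starting states.

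In the second, Roberti and Wen [6] give a labeling algorithm with time windows and recharging paths between consecutive customers. Uroić and Đurasević [9] combine Pareto labels with shortest paths between stations, for full recharges and without time windows. The partial-recharge labels of Desaulniers et al. [1] record a time and a maximal recharging time. In our notation their sum is $t+(B-b)/\alpha$, where $B$ is the battery capacity, and this is an affine function of the potential.

The closest work is [7], which contains the only earlier proof of the theorem known to us. The model, the time-battery curves, and both algorithms below come from there. So do the inequalities of our Claim 2 (Definition 4 in [7]) and the ordering in our Claim 4 (Claim 6 in [7]). The proof of that ordering in [7] already observes that surplus charge means that no recharge took place. Our contribution is to turn this observation into an identity for all depot labels and to derive the correctness of the depot search from it.

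The identity also settles a point left implicit in [7]. The inductive step of Lemma 3 there evaluates a depot's label as if it came from the predecessor used by the comparison solution. The algorithm may have kept a label from another predecessor, and our Claim 2 covers that case.

## 3 Problem Description

We are given a set $D$ of $d\ge1$ depots and a customer sequence $s=(i_1,\dots,i_S)$. Table 1 lists the data. Travel times are symmetric, travel and service times are nonnegative, and $\alpha>0$. We write $x^+=\max\{x,0\}$.

| Symbol | Meaning |
|---|---|
| $[l_i,u_i]$ | time window of customer $i$ |
| $\tau_i$ | service time of customer $i$ |
| $c_{v,k}$ | travel time between a customer or depot $v$ and a depot $k$ |
| $c_i$ | $\min_{k\in D}c_{i,k}$ |
| $B$ | battery capacity |
| $\alpha$ | charge gained per unit of recharging time |

Table 1: Notation

The vehicle starts at time $0$, fully charged, at a depot of its choice. It serves the customers in order, visits one or more depots between consecutive customers, and ends at a depot. Driving for $c$ time units lowers its state of charge (SoC) by $c$. Waiting and service use no energy.

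At a depot the vehicle may recharge and wait. Service starts on arrival, which loses no generality because waiting for a customer can be moved to the preceding depot.

**Definition 1.** *A solution is* feasible *if the SoC never leaves $[0,B]$ and the vehicle arrives at every customer $i$ at a time in $[l_i,u_i]$.*

The decision problem asks whether $s$ has a feasible solution.

## 4 Dynamic Programming Algorithm

We first collect two observations on the vehicle's state and then turn to the algorithm.

### 4.1 Preliminary Remarks

A *pair* $(t,b)$ consists of a time and an SoC. Its *potential* is
$$\varphi(t,b)=\alpha t-b .$$

**Observation 1.** *The vehicle's actions have the following effects. In particular, neither $t+b$ nor $\varphi$ ever decreases.*

| Action of duration $x$ | Change of $t+b$ | Change of $\varphi$ |
|---|---|---|
| driving | $0$ | $(1+\alpha)x$ |
| recharging | $(1+\alpha)x$ | $0$ |
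| waiting or service | $x$ | $\alpha x$ |

A pair $(t,b)$ *dominates* $(t',b')$ if $t\le t'$ and $b\ge b'$. A set $X$ dominates a set $Y$ if every pair of $Y$ is dominated by some pair of $X$.

**Observation 2.** *If $P$ dominates $P'$ at a customer, then any continuation from $P'$ can be copied from $P$. The copy reaches the next customer at the same time and with at least the same SoC.*

Indeed, the copy uses the same depots and leaves each at the same time as the original. It recharges only as far as needed to match the original's SoC on departure.

A pair is *admissible* at customer $i$ if $l_i\le t\le u_i$ and $c_i\le b\le B-c_i$. The bound $b\ge c_i$ says that the vehicle can get back to a depot. The bound $b\le B-c_i$ holds automatically on arrival.

**Definition 2** ([7]). *A* time-battery curve *at customer $i$ is a nonempty finite sequence of closed segments of slope $\alpha$, called* elements*, that consist of admissible pairs. An element may be a single point. Each element after the first starts at the SoC at which its predecessor ends, and at a strictly later time.*

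We identify a curve with the union of its elements. Along a curve, $t$, $b$, and $\varphi$ are non-decreasing, and the values of $b$ form an interval.

### 4.2 Dynamic Program and Its Correctness

The following are Algorithms 1 and 2 of [7], with their lines grouped into steps. The line numbers refer to that paper.

> **Algorithm 1: Feasibility of $s$**
>
> 1. Let $\Gamma$ consist of the pair $(\max\{l_{i_1},c_{i_1}\},\,B-c_{i_1})$. If this pair is not admissible, return *infeasible*.
> 2. For $\nu=2,\dots,S$, replace $\Gamma$ by the output of Algorithm 2 for $i_{\nu-1}$ and $i_\nu$. If that call fails, return *infeasible*.
> 3. Return *feasible*.

> **Algorithm 2: Extension of a curve $\Gamma$ from customer $i$ to customer $j$**
>
> **Step 1** (lines 1–9). For each depot $k$, take the earliest $(t,b)\in\Gamma$ with $b\ge c_{i,k}$ and give $k$ the *label*
> $$(t_k,b_k)=(t+\tau_i+c_{i,k},\ b-c_{i,k}).$$
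> If there is no such pair, set $t_k=\infty$ and leave $k$ unlabeled.
>
> **Step 2** (lines 11–21). While some labeled depot is unscanned, scan one with least $t_k$. To scan $k$, consider each other unscanned depot $h$ with $c_{k,h}\le B$ and form the label
> $$(t_k+r+c_{k,h},\ b_k+\alpha r-c_{k,h}),\qquad r=\tfrac1\alpha(c_{k,h}-b_k)^+ .$$
> Assign it to $h$ if its time is less than $t_h$.
>
> **Step 3** (lines 22–29 and the time tests in lines 32 and 38). For each labeled depot $k$, put
> $$\begin{aligned} g_k(t)&=\min\{B,\ b_k+\alpha(t-t_k-c_{j,k})\}-c_{j,k},\\ \underline t_k&=\max\{l_j,\ t_k+\tfrac1\alpha(c_{j,k}+c_j-b_k)^++c_{j,k}\},\\ \bar t_k&=\max\{\underline t_k,\ \min\{u_j,\ t_k+\tfrac1\alpha(B-b_k)+c_{j,k}\}\},\end{aligned}$$
> and $\underline b_k=g_k(\underline t_k)$, $\bar b_k=g_k(u_j)$. Let $K$ be the set of labeled depots with $c_{j,k}+c_j\le B$ and $\underline t_k\le u_j$. Fail if $K$ is empty. For $k\in K$, let $E_k$ be the segment from $(\underline t_k,\underline b_k)$ to $(\bar t_k,\bar b_k)$.
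>
> **Step 4** (the rest of lines 30–44). Number $K$ as $1,2,\dots$ by increasing $\underline t_k$, breaking ties by decreasing $\underline b_k$ and then by decreasing $\bar b_k$. Set $\Gamma'=E_1$ and $\beta=\bar b_1$. For $k=2,\dots,|K|$: if $\bar b_k>\beta$, append to $\Gamma'$ the segment from $(\underline t_k+\frac1\alpha(\beta-\underline b_k),\,\beta)$ to $(\bar t_k,\bar b_k)$ and set $\beta=\bar b_k$. Return $\Gamma'$.

**Comment 1.** Line 6 of Algorithm 2 in [7] prints $\min\{0,c_{i,k}-b\}$. The proof of Lemma 2 there uses the intended $\max\{0,c_{i,k}-b\}$, and so does Step 1. The correction is necessary. Take one depot, $B=10$, $\alpha=1$, and two customers at distance $1$ from the depot, with zero service times and windows $[1,1]$ and $[2,2]$. The printed formula accepts this sequence, although the second customer cannot be reached before time $3$.

**Example 1.** Let $B=10$, $\alpha=1$, $\tau_i=0$, $\Gamma=\{(4,6)\}$, and $[l_j,u_j]=[0,30]$. Take two depots $k,h$ with $c_{i,k}=4$, $c_{i,h}=7$, $c_{k,h}=c_{j,k}=3$, and $c_{j,h}=1$. Their labels are $(8,2)$ and $(12,0)$, and both lie on the curve $b=(10-t)^+$. Segment $E_k$ runs from $(13,1)$ to $(19,7)$, and $E_h$ runs from $(15,1)$ to $(23,9)$. Step 4 keeps all of $E_k$ and the part of $E_h$ from $(21,7)$ onward.

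The following lemma describes a single extension. It is proved in Appendix A.

**Lemma 1.** *Let $\Gamma$ be a time-battery curve at $i$. Let $R$ be the set of admissible pairs with which the vehicle can arrive at the next customer $j$ after starting service at $i$ with a pair of $\Gamma$. If $R$ is empty, Algorithm 2 fails. Otherwise it returns a time-battery curve $\Gamma'\subseteq R$ that has at most $d$ elements and dominates $R$.*

Applying the lemma along the sequence gives the main theorem, as shown in Appendix B.

**Theorem 1** (Schaudt et al. [7]). *In the model of Section 3, Algorithm 1 returns* feasible *if and only if $s$ has a feasible solution. It uses $O(Sd^2)$ arithmetic operations and runs in polynomial time on rational input. If a feasible solution exists, one can be recovered within the same bounds.*

## 5 Conclusion

Between two customers, a depot label is determined by its time, so the earliest label is also the one of least potential. This explains why the dynamic program may keep one label per depot and compare labels by time alone.

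Lemma 1 holds for every input curve, so it also covers the forward extensions in the pricing problem of [7]. The proof needs neither the triangle inequality nor a connected depot network. It does rely on the common charging rate and on consumption being equal to travel time, both of which enter Observation 1.

## Appendix A: Proof of Lemma 1

We use Dijkstra's algorithm [2] in the following form. A graph has nonnegative edge lengths, and each vertex has an initial value in $\mathbb R\cup\{\infty\}$. One repeatedly scans an unscanned vertex of least finite value and relaxes its edges to unscanned vertices. The final value of a vertex $k$ is then the minimum, over all walks ending at $k$, of the initial value of the walk's first vertex plus the walk's length.

Call a pair at a depot or at $j$ *reachable* if the vehicle can attain it on its way from $i$ to $j$, starting service at $i$ with a pair of $\Gamma$ and keeping its SoC in $[0,B]$. Let $(t_0,b_0)$ be the first pair of $\Gamma$ and put
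$$\sigma=t_0+b_0+\tau_i .$$
The sum $t+b$ is non-decreasing along $\Gamma$. Hence Observation 1 gives
$$t+b\ge\sigma\qquad\text{for every reachable pair }(t,b).\tag{1}$$

The first claim says that labels have the least SoC allowed by (1) and $b\ge0$.

**Claim 1.** *Every label $(t,b)$ formed in Step 1 or 2 is reachable and satisfies $b=(\sigma-t)^+$.*

*Proof.* We use induction on the order in which labels are formed. A label of Step 1 is reached by a direct drive. A label of Step 2 is reached from $(t_k,b_k)$ by recharging to $\max\{b_k,c_{k,h}\}\le B$ and driving to $h$.

If $b=0$, the identity follows from (1). If $b>0$, we must show that $t+b=\sigma$.

In Step 1, the selected pair is either $(t_0,b_0)$ or has SoC exactly $c_{i,k}$, because the SoC values of $\Gamma$ form an interval. As $b>0$, it is $(t_0,b_0)$, and so $t+b=\sigma$. In Step 2, $b>0$ implies $r=0$ and $b_k>0$, and so $t+b=t_k+b_k=\sigma$. $\square$

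From now on, $(t_k,b_k)$ denotes the label of $k$ after Step 2.

**Claim 2.** *If $(t,b)$ is reachable at depot $k$, then $k$ is labeled, $t\ge t_k$, and $b\le b_k+\alpha(t-t_k)$.*

*Proof.* The function $\psi(x)=\alpha x-(\sigma-x)^+$ is strictly increasing. By Claim 1, a label with time $x$ has potential $\psi(x)$. Comparing labels by time is thus the same as comparing them by potential. Extending a label over a depot edge of travel time $c$ adds $(1+\alpha)c$ to its potential. Hence Step 2 is Dijkstra's algorithm on the depot edges with $c\le B$, with lengths $(1+\alpha)c$ and with the potentials from Step 1 as initial values.

A vehicle that attains $(t,b)$ at $k$ follows a walk in this graph, starting at some depot $h$. Its pair on $\Gamma$ has SoC at least $c_{i,h}$, so that pair comes no earlier than the one selected for $h$ in Step 1. Since $\varphi$ is non-decreasing along $\Gamma$, the vehicle arrives at $h$ with potential at least the initial value of $h$. By Observation 1, its potential then grows by at least the length of the walk. Therefore $k$ is labeled and
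$$\psi(t_k)=\varphi(t_k,b_k)\le\varphi(t,b)\le\psi(t),$$
where the last inequality uses (1) and $b\ge0$. The outer terms give $t\ge t_k$. The inner terms give $b\le b_k+\alpha(t-t_k)$. $\square$

Next we pass from the depots to customer $j$.

**Claim 3.** *Each $E_k$, $k\in K$, is a point or a segment of slope $\alpha$, and is contained in $R$. The union of the $E_k$ dominates $R$.*

*Proof.* By Claim 2, a vehicle that arrives at $j$ at time $t$ directly from $k$ has $t\ge t_k+c_{j,k}$ and SoC at most $g_k(t)$. If the arrival is admissible, then
$$t\ge t_k+c_{j,k},\qquad g_k(t)\ge c_j,\qquad l_j\le t\le u_j.\tag{2}$$
Conversely, (2) implies $(t,g_k(t))\in R$. To attain this pair, start from the label of $k$, stay until time $t-c_{j,k}$ while recharging as much as possible, and drive to $j$.

Solving (2) for $t$ shows that it is equivalent to $k\in K$ and $\underline t_k\le t\le u_j$. So the graphs of the $g_k$ over these intervals lie in $R$ and together dominate $R$. On its interval, $g_k$ has slope $\alpha$ up to $\bar t_k$ and is constant afterwards. Its graph is thus $E_k$ followed by a possibly empty horizontal piece, which the upper end of $E_k$ dominates. $\square$

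**Claim 4.** *In the numbering of Step 4, $k<h$ implies $\underline b_k\ge\underline b_h$.*

*Proof.* If $\underline t_k=\underline t_h$, this is the tie-breaking rule. If $\underline b_h=c_j$, it holds by admissibility. So let $\underline t_h>\underline t_k\ge l_j$ and $\underline b_h>c_j$.

Then $\underline t_h$ equals the second term in its definition, and substituting this into $g_h$ gives $\underline b_h=\max\{b_h-c_{j,h},\,c_j\}$. Hence $b_h>c_{j,h}+c_j$ and $(\underline t_h,\underline b_h)=(t_h+c_{j,h},\,b_h-c_{j,h})$. Claim 1 and (1) now give
$$\underline t_h+\underline b_h=\sigma\le\underline t_k+\underline b_k ,$$
so $\underline b_h<\underline b_k$. $\square$

*Proof of Lemma 1.* By Claim 3, $K$ is empty exactly when $R$ is. Suppose that both are nonempty. The potential has a constant value $\varphi_k$ on $E_k$. By Claim 4, the lower end of each segment dominates the lower ends of all later ones, so $\varphi_1\le\varphi_2\le\cdots$.

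We show that Step 4 maintains the following invariant: $\Gamma'$ is a time-battery curve with SoC range $[\underline b_1,\beta]$, it lies in the union of the segments processed so far, and it dominates that union. This holds for $\Gamma'=E_1$. Consider the next segment $E_k$.

- A pair of $E_k$ with SoC below $\underline b_1$ is dominated by $(\underline t_1,\underline b_1)$.
- A pair of $E_k$ with SoC in $[\underline b_1,\beta]$ is dominated by a pair of $\Gamma'$ with the same SoC. That pair has no larger potential and is therefore no later.
- If $\bar b_k>\beta$, the appended segment is exactly the part of $E_k$ with SoC at least $\beta$, because $\underline b_k\le\underline b_1\le\beta$.

In the last case, let the previous element of $\Gamma'$ be part of $E_h$, so that $\bar b_h=\beta$. If $\varphi_k=\varphi_h$, the lower ends of $E_h$ and $E_k$ would coincide, and the last tie-breaking rule would give $\bar b_k\le\beta$. Thus $\varphi_k>\varphi_h$, and the new element starts strictly after the previous one ends. The invariant is preserved.

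The final curve has at most $|K|\le d$ elements. By the invariant and Claim 3, it lies in $R$ and dominates $R$. $\square$

## Appendix B: Proof of Theorem 1

*Correctness.* Let $A_\nu$ be the set of arrival pairs at $i_\nu$ in feasible solutions for $(i_1,\dots,i_\nu)$. Then $A_{\nu+1}$ consists of the admissible pairs at $i_{\nu+1}$ that can be reached from $A_\nu$. In particular, once one of these sets is empty, so are all later ones.

We show by induction that Algorithm 1, on coming to $i_\nu$, returns *infeasible* if $A_\nu$ is empty, and otherwise computes a time-battery curve that lies in $A_\nu$ and dominates it.

Every arrival at $i_1$ in a feasible solution has $t\ge\max\{l_{i_1},c_{i_1}\}$ and $b\le B-c_{i_1}$. So the initial pair dominates $A_1$, and $A_1$ is empty if that pair is not admissible. If it is admissible, it is attained from a nearest depot.

Now let $\Gamma\subseteq A_\nu$ dominate $A_\nu$, and let $R$ be as in Lemma 1. Then $R\subseteq A_{\nu+1}$, and $R$ dominates $A_{\nu+1}$ by Observation 2. In particular, $R$ is empty exactly when $A_{\nu+1}$ is. Lemma 1 and the transitivity of dominance complete the induction. Hence the algorithm returns *feasible* exactly when $A_S$ is nonempty.

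*Running time.* Every curve has at most $d$ elements, so each step of Algorithm 2 takes $O(d^2)$ operations. There are at most $S-1$ calls.

For rational input, scale all time data and $B$ to integers and write $\alpha=p/q$ with positive integers $p,q$. Multiplication by $\alpha$ maps $\frac1p\mathbb Z$ onto $\frac1q\mathbb Z$. The formulas therefore keep all times in $\frac1p\mathbb Z$ and all SoCs in $\frac1q\mathbb Z$. Pairs on curves are admissible, and labels have SoC in $[0,B]$ and time in $[0,\ u_i+\tau_i+d(1+1/\alpha)B]$. Hence all numbers have polynomial length.

*Recovering a solution.* Store with each curve element its depot. Store with each label the depot or the pair of $\Gamma$ from which it was formed. A predecessor depot is always scanned earlier, so these pointers lead from any pair of a curve, through at most $d$ depots, to a pair of the preceding curve.

Follow the pointers back from any pair of the last curve. The proofs of Claims 1 and 3 give the recharging and waiting times along the way. Adding a nearest depot before $i_1$ and after $i_S$ yields a feasible solution in $O(Sd)$ further operations. $\square$
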